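\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathbb{E}_{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\title{\bf The price of missing environments\\ under hidden confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Invariance identifies $p$ causal slopes under hidden confounding from $p+1$ environments. With non-Gaussian covariates fewer environments can suffice, because the whole law of the residual is invariant. We determine how many observations this substitution costs. Suppose that means and covariances leave $d$ dimensions of the slope undetermined, and consider a test of an undetermined coefficient that is valid whenever errors are Gaussian and invariant and inner-product invariance holds. At every log-concave configuration of the model, its power from $N$ observations exceeds its level by at most $C\sqrt{N/d^3}$. An example attains the cubic order. Consequently, for $2\le E\le p+1$ log-concave environments with a common covariance, the least sample size at which a valid confidence set can be bounded is of order $E+(p+1-E)^3$. In a two-environment example, a semidefinite test succeeds with order $p^4\log p$ observations, while polynomial statistics of degree $D\le cp$ fail below order $p^4/D$.
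\end{abstract}

\section{Introduction}

Data collected in several hospitals, regions or experimental conditions can reveal causal effects that hidden confounding conceals in any single dataset. If the environment affects a response $Y\in\R$ only through covariates $X\in\R^p$, the residual $Y-\gamma_*^\top X$ formed with the causal slope $\gamma_*$ behaves in the same way everywhere. A new environment is usually harder to obtain than a new observation. This paper studies the rate at which observations can be exchanged for environments.

Most methods use two moments of the residual. Instrumental variable (IV) regression equates its means across environments. The causal Dantzig \citep{dantzig} equates its inner products with the covariates, which is informative when covariances change. \emph{Generative Invariance} (GI) \citep{gi} uses these invariances to predict in an unlabeled domain, and \citet{source} give a Bayesian version with predictive intervals and a test for causal parents. With an intercept, their identification condition requires $p+1$ environments, and their multi-source experiment uses that many, with a common covariance. They regard Gaussian covariates as inessential, call for weaker identification conditions, and ask for coverage guarantees in new domains.

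There is a natural way to weaken the condition. Once covariates may be non-Gaussian, one can require the residual to have the same \emph{distribution} in all environments, as suggested by \citet[Section 5]{peters}. Even a binary instrument can then identify many parameters \citep{dunker,torgovitsky}. \citet{poirier}, \citet{hsicx} and \citet{div} build estimators on independence restrictions of this kind. These works establish identification and large-sample properties in a fixed model. To our knowledge, the dependence of the necessary sample size on the number of missing environments has not been determined.

We show that the dependence is cubic. Let $d$ be the dimension of the set of slopes that satisfy the mean and covariance equations. Theorem~\ref{thm:lower} shows that valid tests of an undetermined coefficient have almost no power until the total sample size $N$ reaches order $d^3$. Validity is required only under Gaussian invariant errors and inner-product invariance, with no bound on the slopes and, as in \citet{source}, no structure on the shifts. The bound holds at \emph{every} log-concave configuration, and at every configuration generated linearly from independent noises with bounded moments and densities, however large the causal effect. Valid confidence sets, and prediction sets for a Gaussian target shifted in an undetermined direction, are then usually infinite. Theorem~\ref{thm:upper} gives a matching example for each $2\le E\le p+1$. For its two-environment case, Theorem~\ref{thm:comp} locates the threshold for low-degree polynomial methods at $p^4$, up to logarithms.

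The obstruction is that most projections of a high-dimensional vector are nearly Gaussian \citep{sudakov,df}, so most wrong slopes give nearly invariant residuals. The error is of order $1/d$ for independent summands \citep{ks}, for which \citet{bobkov} gave Edgeworth corrections. \citet{bcg17,bcg20} treated dependent summands through second-order concentration on the sphere, and our first lemma adapts their argument. We also use the mixture method for testing lower bounds \citep{ingster}. Around a Gaussian law, detecting one hidden direction with fourth cumulant $\eta$ takes order $d/\eta^2$ observations, or $d^2/\eta^2$ for low-degree methods \citep{dks,dudeja}. Our exponents correspond to $\eta=1/d$. The main work here is to obtain the first of these bounds around arbitrary non-Gaussian environments, with competing laws that satisfy the GI assumptions \emph{exactly}. Unbounded confidence sets near unidentified models go back to \citet{gh} and \citet{dufour}. We show up to which sample size they occur in all the configurations above, including the identified ones.

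\section{Method}

Write $W=(X,Y)\in\R^{p+1}$. We observe $n_e\ge1$ independent draws from a law $P_e$ for $e=1,\dots,E$, and put $N=\sum_e n_e$. Each $P_e$ has a mean $m_e$ and a nonsingular covariance $\Omega_e$. Nonsingularity corresponds to the causal Mahalanobis condition of GI. We say that $(P_e)$ belongs to $\M(\gamma)$ if
\begin{equation}\label{eq:model}
\text{the law of }Y-\gamma^\top X\text{ and the vector }\Cov(X,\,Y-\gamma^\top X)\text{ do not depend on }e.
\end{equation}
The intercept is absorbed in the residual, and the second requirement is inner-product invariance. If the common residual law is also Gaussian, we write $(P_e)\in\M_G(\gamma)$. This is the GI model with the Gaussianity of the covariates removed.

The slopes compatible with the first two moments form the affine space
\[
\mathcal G=\{\gamma:(-\gamma,1)\in\mathcal V\},\qquad
\mathcal V=\{v:\ v^\top(m_e-m_1)=0,\ (\Omega_e-\Omega_1)v=0\ \text{for all }e\}.
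\]
Let $d=\dim\mathcal G$. We call $b^\top\gamma$ \emph{undetermined} if it is not constant on $\mathcal G$. It may still be identified by \eqref{eq:model}. With a common covariance,
\begin{equation}\label{eq:missing}
d\ge p+1-E,
\end{equation}
with equality when the covariate means are affinely independent. In that case $d$ counts the missing environments.

\subsection{Causal discovery with missing environments}

We need one regularity condition. Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_k$ the $L^k$ norm. Proofs are in Supplements A and B.

\begin{ass}[Regular environments]\label{ass:reg}
There are constants $\Lambda=(\Lambda_1,\Lambda_2,\dots)$ such that, in each environment, $\widetilde W=\Omega_e^{-1/2}(W-m_e)$ satisfies:
\begin{enumerate}
\item[(i)] $\|\widetilde W^\top M\widetilde W-\tr M\|_k\le\Lambda_k\|M\|_F$ for all matrices $M$ and integers $k\ge2$;
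\item[(ii)] every two-dimensional orthogonal projection of $\widetilde W$ has a density bounded by $\Lambda_1$.
\end{enumerate}
\end{ass}

Two large families satisfy this with constants free of $p$. The first consists of affine images of any number of independent standardized variables whose densities, and moments of each order, are uniformly bounded. Here (i) is the inequality of \citet{whittle} and (ii) is due to \citet{rv}. This covers linear structural equation models with such noises and any number of hidden confounders.

The second family consists of all log-concave laws, with universal constants. For these, (ii) is classical \citep{lv}. The bound $\operatorname{Var}(\widetilde W^\top M\widetilde W)\le C\|M\|_F^2$ is proved in a recent preprint of \citet{letwin}, and also follows from the solution of the Kannan--Lov\'asz--Simonovits conjecture \citep[Theorem 1.1]{bkl}. It implies (i), because $\|f\|_k\le C_k\|f\|_2$ for quadratic polynomials under log-concave laws \citep{cw}.

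\begin{thm}[Cubic lower bound]\label{thm:lower}
Let $(P_e)\in\M(\gamma_*)$ satisfy Assumption~\ref{ass:reg}, let $b^\top\gamma$ be undetermined, and let $t\in\R$. Suppose that a test rejects with probability at most $\alpha$ at every $(Q_e)\in\M_G(\gamma)$ with $b^\top\gamma=t$. Then its rejection probability at $(P_e)$ is at most
\[
\alpha+C\sqrt{N/d^3},
\]
where $C$ depends only on $\Lambda$. It is enough that the level holds when $Q_e\le 3P_e+N(m_e,\Omega_e)$ as measures for all $e$. Such laws satisfy Assumption~\ref{ass:reg} with constants depending only on $\Lambda$.
\end{thm}

Taking $b^\top\gamma=\gamma^j$ and $t=0$ gives the hypothesis that covariate $j$ is not a parent of $Y$. The bound does not involve $\gamma_*^j$, the sizes of the mean shifts or the allocation of observations. It applies all the more to tests that allow non-Gaussian errors or environment-specific confounding. It also applies to decisions based on a posterior: a rule that reliably selects an undetermined parent when $N\ll d^3$ must select it almost as often at some GI model in which it is not a parent.

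\subsection{Interval estimation and prediction}

Call a confidence set \emph{valid} if its coverage is at least $1-\alpha$ on $\M_G(\gamma)$ for every $\gamma$. Call a prediction set $\hat C(X_0)$ for a target pair $(X_0,Y_0)\sim P_0$ valid if its marginal coverage is at least $1-\alpha$ whenever $(P_0,P_1,\dots,P_E)\in\M_G(\gamma)$ for some $\gamma$. We let $\hat C$ depend on the exact law of $X_0$, which amounts to unlimited unlabeled data. Let $\mu_1$ and $\Sigma_1$ be the mean and covariance of $X$ under $P_1$.

\begin{cor}[Infinite intervals]\label{cor:infinite}
Let $(P_e)$ and $b$ be as in Theorem~\ref{thm:lower}. Each of the following has infinite Lebesgue measure with probability at least $1-\alpha-C\sqrt{N/d^3}$:
\begin{enumerate}
\item[(a)] any valid confidence set for $b^\top\gamma$;
\item[(b)] any valid prediction set $\hat C(X_0)$, when $X_0\sim N(\mu_1+b,\Sigma_1)$.
\end{enumerate}
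\end{cor}

Coverage $1-\alpha$ conditional on the training data, holding with probability $1-\delta$, implies marginal coverage $1-\alpha-\delta$. Part (b) therefore also limits uniform versions of the PAC guarantee discussed by \citet{source}, when environments are missing.

\section{Results}

We now construct environments that attain the bound, and then consider the cost of computation.

\subsection{Multiple sources example}

Fix $2\le E\le p+1$ and put $d=p+2-E$. In every environment let
\begin{equation}\label{eq:example}
X=K\varepsilon+U,\qquad Y=\gamma_*^\top X+\varepsilon,\qquad |K|\le1,
\end{equation}
where $\varepsilon\sim N(0,1)$ is independent of $U$. In environment 1, $U\sim N(0,I_p)$. In environment 2, $U$ is uniform on $[-\sqrt3,\sqrt3]^p$. Environment $2+l$, for $1\le l\le E-2$, is environment 1 with coordinate $d+l$ of $U$ shifted by $\lambda$. These laws are log-concave, share a covariance, belong to $\M_G(\gamma_*)$ and have $\dim\mathcal G=d$. We take $n\ge3$ observations from each of the first two environments and one from each of the others.

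Write $R_{ei}=Y_{ei}-\gamma^\top X_{ei}$. Following the test inversion of \citet{peters} and \citet{hsicx}, let $\hat S$ consist of the slopes $\gamma$ that pass two checks:
\begin{enumerate}
\item[(S1)] the Kolmogorov distance between the empirical laws of $(R_{1i})_i$ and $(R_{2i})_i$ is at most $\sqrt{2\log(8/\alpha)/n}$;
\item[(S2)] $|R_{e1}-R_{11}|\le(2E/\alpha)\,|R_{12}-R_{13}|$ for all $e\ge3$.
\end{enumerate}

\begin{thm}[The cubic order is attained]\label{thm:upper}
The set $\hat S$ is a valid confidence set for $\gamma$. Let $\alpha,\beta\in(0,1)$ and $0<\tau\le1$. In example \eqref{eq:example}, if $n\ge C_{\alpha,\beta}\,d^3/\tau^8$ and $\lambda$ is sufficiently large, then
\[
\mathbb P\bigl(|\gamma-\gamma_*|<\tau\ \text{for all }\gamma\in\hat S\bigr)\ge1-\beta .
\]
The required $\lambda$ may depend on all the other parameters. It plays no role when $E=2$.
\end{thm}

Order $E+d^3$ observations thus detect every parent with $|\gamma_*^j|\ge1$. They also give finite prediction sets. The union over $\gamma\in\hat S$ of the intervals $\gamma^\top X_0+[\min_iR_{1i},\max_iR_{1i}]$ has coverage at least $1-\alpha-2/(n+1)$, and it is bounded when $\hat S$ is.

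Let $N^\star(p,E)$ be the least $N$ for which some valid 95\% confidence set for $\gamma$ is bounded with probability at least $1/2$, at some member of $\bigcup_\gamma\M_G(\gamma)$ consisting of $E$ log-concave laws with a common covariance. This is the sample size needed under the most favorable choice of environments and allocation.

\begin{cor}[Environments against observations]\label{cor:rate}
For $2\le E\le p+1$, up to universal constants,
\[
N^\star(p,E)\asymp E+(p+1-E)^3 .
\]
\end{cor}

In the best case, then, about $p^{1/3}$ of the $p+1$ environments can be dropped without changing the order of the sample size. Dropping half of them raises it from $p$ to $p^3$.

\begin{remark}
Assumption~\ref{ass:reg}(i) cannot be omitted. Take $E=2$ and replace the uniform law by an equal mixture of $N(0,I_p/2)$ and $N(0,3I_p/2)$. Then order $p/\tau^8$ observations suffice in Theorem~\ref{thm:upper}, as shown after its proof. A scale factor shared by all covariates remains visible in typical projections.
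\end{remark}

\subsection{Two source example: the cost of computation}

Using $\hat S$ requires a nonconvex search over slopes. For $E=2$ and the hypothesis $\gamma^1=0$, there is a convex alternative. For $v\in\R^{p+1}$ with first coordinate zero, put $\Delta_i(v)=(v^\top W_{1i})^4-(v^\top W_{2i})^4$. Reject when
\begin{equation}\label{eq:sos}
\Bigl(\sum_{i=1}^n\Delta_i(v)\Bigr)^2-2\log(2/\alpha)\sum_{i=1}^n\Delta_i(v)^2
\quad\text{is a sum of squares of polynomials in }v.
\end{equation}
This is a semidefinite feasibility problem of polynomial size. Its analysis uses the certification of empirical fourth moments, as in \citet{barak}. For the converse we use the low-degree framework \citep{kwb}.

\begin{thm}[Quartic threshold for low-degree methods]\label{thm:comp}
Consider \eqref{eq:example} with $E=2$ and $|\gamma_*^1|\ge1$, and let $\mathbb P$ be the law of the data.
\begin{enumerate}
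\item[(a)] Test \eqref{eq:sos} has level $\alpha$ whenever some $\gamma$ with $\gamma^1=0$ gives the same atomless residual law in both environments. Its power at $\mathbb P$ is at least $1-\beta$ if $n\ge C_{\alpha,\beta}\,p^4\log(2p)$.
\item[(b)] There are universal $c,C>0$ and a prior on log-concave members of $\bigcup_{\gamma^1=0}\M(\gamma)$, with marginal data law $\mathbb Q$, such that the following holds. If $1\le D\le cp$ and $nD\le cp^4$, every polynomial $T$ of degree at most $D$ in the data satisfies
\[
|\E_{\mathbb Q}T-\E_{\mathbb P}T|\le C\sqrt{n/p^4}\ \sqrt{\operatorname{Var}_{\mathbb P}T}.
\]
\end{enumerate}
\end{thm}

For $D$ of order $\log p$, the two parts agree up to logarithms. When $E=2$, the validity of $\hat S$ does not use Gaussian errors, so the problem in (b) is statistically solvable with order $p^3$ observations. Part (b) is evidence of computational hardness between $p^3$ and $p^4$. It is not a lower bound for all polynomial-time algorithms.

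\section{Discussion}

The requirement of $p+1$ environments in GI can be lowered to two by exploiting non-Gaussian covariates. For regular environments, however, resolving $d$ dimensions that the first two moments leave open takes at least order $d^3$ observations, and this order is attainable. An identification theorem based on distributional invariance can therefore hold at sample sizes where no valid test has useful power.

The lower bound indicates where further gains must come from. Changes in covariance reduce $d$, and when $d=0$ the theorem imposes no restriction. Additional assumptions may also exclude our competing laws. These laws need not be log-concave, have independent components or arise from additive shifts, and their slopes are not constrained to be sparse or bounded. Procedures that are valid only under such assumptions are not covered.

Two questions remain open. One is the sample size needed when a bound on $|\gamma_*|$ is known. The other is whether a quartic computational barrier holds at every regular configuration, since Theorem~\ref{thm:comp} treats one family.

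\appendix
\section*{Supplement A: theorem proofs}

\subsection*{Proof of Theorem \ref{thm:lower}}

Constants $c,C>0$ depend only on $\Lambda$ and may change between lines. We may assume that $N/d^3$ is below a small constant, since otherwise the claim is trivial. In particular $d$ is large.

The plan is to choose a random direction and tilt each environment so that its projection on that direction becomes nearly Gaussian. The tilt has size $1/d$, and averaging over the direction hides it until $N$ is of order $d^3$. A further correction of size $d^{-3/2}$ then makes all the invariances exact.

For the three lemmas, fix one centered law $P$ on $\R^{p+1}$ with identity covariance that satisfies Assumption~\ref{ass:reg}, and let $W\sim P$. Identify $\R^d$ with the span of the first $d$ coordinates, let $\Pi$ be the projection onto it, and put $V=\Pi W$. Let $\theta,\theta'$ be independent and uniform on the unit sphere of $\R^d$, and put $r=\theta^\top W$ and $r'=\theta'^\top W$. We write $\Et$ for the average over the directions and $\E$ for expectation with the directions fixed. Taking $M=uu^\top$ in (i) gives $\|u^\top W\|_k\le C_k$ for unit vectors $u$, which we use freely.

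The product of the two spheres satisfies a logarithmic Sobolev inequality with constant $1/(d-1)$. We use three standard consequences for Lipschitz functions $F$ \citep[Sections 1--3]{bcg17}:
\begin{gather}
\operatorname{Var}_\theta F\le\frac{\Et|\nabla F|^2}{d-1},\qquad
\Et e^{F-\Et F}\le\Et e^{|\nabla F|^2/(d-1)},\label{eq:sphere1}\\
\Et e^{xF^2}\le e^{2x\Et F^2}\quad\text{if $F$ is 1-Lipschitz and }0\le x\le(d-1)/4.\label{eq:sphere2}
\end{gather}
Here $\nabla$ is the spherical gradient.

\begin{lem}\label{lem:conc}
For a polynomial $h(x,y)$, let $\langle h\rangle$ be its mean under $N(0,I_2)$, and put
\[
F_h=\E h(r,r'),\qquad G_h=\E[h(r,r')W]-\langle h_x\rangle\theta-\langle h_y\rangle\theta',
\]
where $h_x,h_y$ are the partial derivatives. There is $c>0$, depending also on $h$, such that $\Et\exp(cd|G_h|^2)\le2$. If $\langle h_{xy}\rangle=0$, then also $\Et\exp(cd|F_h-\langle h\rangle|)\le2$.
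\end{lem}

\begin{proof}
By H\"older's inequality, $F_h$ and $G_h$ are $C$-Lipschitz on the product of the unit balls. Put $s=|V|^2/d$. Then $\E s=1$ and $\|s-1\|_k\le\Lambda_kd^{-1/2}$. Odd powers of $r$ average to zero over $\theta$, and
\[
\Et r^{2j}=(2j-1)!!\,s^j\prod_{l=0}^{j-1}(1+2l/d)^{-1}.
\]
Hence $\bar h(s)=\Et h(r,r')$ is a polynomial in $s$ with bounded coefficients, and $\bar h(1)=\langle h\rangle+O(1/d)$. Expanding it at $s=1$ gives
\begin{equation}\label{eq:means}
\Et F_h=\langle h\rangle+O(1/d),\qquad
|\Et G_h|=\bigl|\E[(\bar h(s)-\bar h(1))W]\bigr|\le Cd^{-1/2}.
\end{equation}
By \eqref{eq:sphere1}, $\Et(F_h-\langle h\rangle)^2\le C/d$ for every polynomial $h$.

The Euclidean Jacobian of $G_h$ in $\theta$ is
\[
\E\bigl[h_x(r,r')(WV^\top-\Pi)\bigr]+(F_{h_x}-\langle h_x\rangle)\Pi .
\]
Pairing the first term with a matrix of unit Frobenius norm and using (i) bounds its Frobenius norm by $\Lambda_2\|h_x(r,r')\|_2\le C$. The squared Frobenius norm of the second term has average at most $d\cdot C/d$. The same holds for the Jacobian in $\theta'$. Summing the variance inequality over the coordinates of $G_h$ and using \eqref{eq:means}, we get $\Et|G_h|^2\le C/d$. The first claim follows from \eqref{eq:sphere2} applied to a constant multiple of $|G_h|$.

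If $\langle h_{xy}\rangle=0$, the Euclidean gradient of $F_h$ in $\theta$ is $\Pi G_{h_x}+\langle h_{xx}\rangle\theta$. Its last term is normal to the sphere. Thus $|\nabla F_h|^2\le|G_{h_x}|^2+|G_{h_y}|^2$. Apply the exponential inequality in \eqref{eq:sphere1} to $\pm cdF_h$. The first claim and \eqref{eq:means} give $\Et\exp(cd|F_h-\langle h\rangle|)\le C$ for small $c$. By Jensen's inequality, decreasing $c$ reduces the bound to $2$.
\end{proof}

Let $\varphi$ be the standard normal density and $h_k$ its orthonormal Hermite polynomials. For $3\le k,l\le27$ put
\[
a_k=\E h_k(r),\qquad B_{kl}=\E[h_k(r)h_l(r')],\qquad z_k=\E[r\,h_k(r)(W-r\theta)],
\]
and write $a=(a_k)$ and $B=(B_{kl})$. Always $|a|\le C$. The vector $z_k$ is the projection of $G_{xh_k(x)}$ onto $\theta^\perp$. Lemma~\ref{lem:conc} therefore gives
\begin{equation}\label{eq:tails}
\Et e^{cd|a_k|}\le2,\qquad \Et e^{cd|B_{kl}|}\le2,\qquad \Et e^{cd|z_k|^2}\le2 .
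\end{equation}
By (ii), $r$ has a density $q$. Define its Edgeworth polynomial and remainder by
\[
A=\sum_{k=3}^{27}a_kh_k,\qquad \rho=q-\varphi\,(1+A).
\]

\begin{lem}\label{lem:edge}
$\Et\int|\rho|\le Cd^{-3}$.
\end{lem}

\begin{proof}
The moment bounds give $\int_{|x|>d}|\rho|\le Cd^{-3}$. By Cauchy--Schwarz on $[-d,d]$ and Plancherel's theorem, it suffices to show that $\Et\int|\hat\rho|^2\le Cd^{-7}$.

Let $V'$ be an independent copy of $V$. Let $\mathcal E$ be the event that $|V|^2-d$, $|V'|^2-d$ and $V^\top V'$ are all at most $d^{3/4}$ in absolute value. Each has $L^k$ norm at most $C_k\sqrt d$, so $\mathbb P(\mathcal E^c)\le C_kd^{-k}$ for every $k$. Put $L=d^{1/8}$.

\emph{Frequencies $|t|\le L/2$.} Since $\E h_1(r)=\E h_2(r)=0$, we have $\hat\rho(t)=\E T_t(r)$, where
\[
T_t(x)=e^{itx}-e^{-t^2/2}\sum_{k\le27}\frac{(it)^kh_k(x)}{\sqrt{k!}}
=e^{-t^2/2}\sum_{k\ge28}\frac{(it)^kh_k(x)}{\sqrt{k!}} .
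\]
Therefore $\Et|\hat\rho(t)|^2=\E\,\Et[T_t(\theta^\top V)T_{-t}(\theta^\top V')]$. The inner average equals
\begin{equation}\label{eq:series}
e^{-t^2}\sum_{k,l\ge28}\Psi_{kl}\,t^k(-t)^l,
\end{equation}
where $\Psi_{kl}$ are the Taylor coefficients of the entire function
\[
\Psi(z,w)=e^{(z^2+w^2)/2}\,\Et e^{i\theta^\top x},\qquad x=zV+wV'.
\]
The product formula for Bessel functions states that $\Et e^{i\theta^\top x}=\prod_l(1-x^\top x/j_l^2)$ for $x\in\mathbb C^d$, where $j_l$ are the positive zeros of $J_{d/2-1}$. Comparing the terms of degrees two and four gives $\sum j_l^{-2}=1/(2d)$ and $\sum j_l^{-4}=1/(2d^2(d+2))$. For complex $y$,
\begin{equation}\label{eq:factor}
|(1-y)e^y|\le e^{|y|^2/2},
\end{equation}
because $|1-y|^2\le\exp(-2\operatorname{Re}y+|y|^2)$. Consequently
\[
\log|\Psi(z,w)|\le\frac12\Bigl|z^2+w^2-\frac{x^\top x}{d}\Bigr|+\frac{|x^\top x|^2}{4d^3}.
\]
On $\mathcal E$, for $|z|,|w|\le L$, the first term is at most $2$ and $|x^\top x|\le6d^{5/4}$. So $|\Psi|\le C$ there, and Cauchy's estimates give $|\Psi_{kl}|\le CL^{-k-l}$. Thus \eqref{eq:series} is at most $Ce^{-t^2}(|t|/L)^{56}$ in absolute value, which integrates to at most $Cd^{-7}$. Since $|T_t(x)|\le C(1+|x|^{27})$ uniformly in $t$, the event $\mathcal E^c$ contributes at most $CL\,\mathbb P(\mathcal E^c)^{1/2}$ to the integral.

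\emph{Frequencies $|t|>L/2$.} The transform of $\varphi(1+A)$ contributes at most $Ce^{-cL^2}$. For the transform of $q$, let $\hat P(x)=\E e^{ix^\top V}$, and realize $\theta$ as $g/|g|$ with $g\sim N(0,I_d/d)$. The event $|g|\le2$ is independent of $\theta$ and has probability at least $3/4$. Changing variables on this event gives
\[
\Et\int_{|t|>L/2}|\hat P(t\theta)|^2dt
\le\frac83\,\E_g\int_{|t|>L/4}|\hat P(tg)|^2dt
=\frac83\,\E\int_{|t|>L/4}e^{-t^2|V-V'|^2/(2d)}dt .
\]
On $\mathcal E$ we have $|V-V'|^2\ge d$, so the last integral is at most $Ce^{-cL^2}$. In all cases it is at most $C\sqrt d/|V-V'|$. By (ii), $\mathbb P(|V-V'|\le y)\le\pi\Lambda_1y^2$, so $\E|V-V'|^{-3/2}\le C$. By H\"older's inequality, $\mathcal E^c$ contributes at most $C\sqrt d\,\mathbb P(\mathcal E^c)^{1/3}$. All these contributions are $O(d^{-7})$.
\end{proof}

We now define the tilt. Let $A^\circ$ be $A$ clipped to $[-1/4,1/4]$, and put
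\[
f_\theta=\E A^\circ(r)-A^\circ(r),\qquad \widetilde P_\theta=(1+f_\theta)P .
\]
This is a probability measure, and $1+f_\theta\ge1/2$. Since $|A-A^\circ|\le A^2$ and $\E A(r)=|a|^2$,
\begin{equation}\label{eq:tilt}
\|f_\theta+A(r)\|_2\le C|a|^2 .
\end{equation}
Let $\Gamma=N(0,I_{p+1})$. Call a probability measure $Q$ \emph{admissible for $\theta$} if
\[
Q\le3P+\Gamma,\qquad r\sim N(0,1)\text{ under }Q,\qquad \E_Q[rW]=\theta .
\]
Write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, and define $\eta\ge0$ by
\[
\eta^2=|a|^4+\int|\rho|+|a|^2\sum_k|z_k|^2 .
\]
By \eqref{eq:tails}, Lemma~\ref{lem:edge} and Cauchy--Schwarz,
\begin{equation}\label{eq:eta}
\Et\eta^2\le Cd^{-3}.
\end{equation}

\begin{lem}\label{lem:repair}
There is $c_0>0$ such that, whenever $\eta\le c_0$, some $Q_\theta$ admissible for $\theta$ satisfies $H(Q_\theta,\widetilde P_\theta)\le C\eta$.
\end{lem}

\begin{proof}
We first correct the law of $r$. Put $\ell=\min(\varphi/q,2)$ and
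\[
Q^0=\ell(r)P+\nu,\qquad \nu=(1-2q/\varphi)_+(r)\,\Gamma .
\]
Under $Q^0$, the density of $r$ is $\min(\varphi,2q)+(\varphi-2q)_+=\varphi$. Since $\varphi-2q=-\varphi(1+2A)-2\rho$, the mass of $\nu$ is at most $\int(16A^4\varphi+2|\rho|)\le C\eta^2$.

Where $|A|\le1/2$ and $q>0$, the identity $\varphi=(q-\rho)/(1+A)$ gives
\[
|\ell-(1+A)^{-1}|\le\min(2,\,2|\rho|/q),\qquad |(1+A)^{-1}-1+A|\le2A^2 .
\]
Where $|A|>1/2$, we have $|\ell-1+A|\le1+|A|\le6A^2$. Hence
\begin{equation}\label{eq:ell}
\|\ell(r)-1+A(r)\|_2^2\le36\,\E A(r)^4+8\int|\rho|\le C\eta^2 .
\end{equation}

Next consider the covariance defect $\delta=\E_{Q^0}[rW]-\theta=\E_{Q^0}[r(W-r\theta)]$, which lies in $\theta^\perp$. The measure $\nu$ contributes zero to it, and $\E[r(W-r\theta)]=0$. Thus
\[
\delta=\E\bigl[(\ell(r)-1+A(r))\,r\,(W-r\theta)\bigr]-\sum_ka_kz_k .
\]
Pairing with a unit vector and using \eqref{eq:ell} shows that $|\delta|\le C\eta$.

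We remove this defect without changing the law of $r$. Let $I$ be the indicator of the event $\{1/2\le|r|\le1,\ \ell(r)\ge1/2\}$. The normal probability of $1/2\le|x|\le1$ exceeds $0.29$. Also $\int|q-\varphi|$ and $\|\ell(r)-1\|_2$ are at most $C\sqrt\eta$ for $\eta\le1$. So $\E I\ge1/4$ if $c_0$ is small. Put
\[
J=I\,r\,(W-\E[W\mid r])\in\theta^\perp .
\]
For a unit vector $u\perp\theta$, condition (ii) applied to $(r,u^\top W)$ gives
\[
\mathbb P\bigl(|r|\le1,\ |u^\top(W-\E[W\mid r])|\le y\bigr)\le4\Lambda_1y .
\]
Taking $y=1/(32\Lambda_1)$ yields $\E|u^\top J|\ge c_1:=1/(512\Lambda_1)$. The convex set $\{\E[g(W)J]:|g|\le1\}$ has support function $\E|u^\top J|$, so it contains the open ball of radius $c_1$ in $\theta^\perp$. There is therefore a function $g_0$ with $|g_0|\le2|\delta|/c_1$ and $\E[g_0J]=-\delta$. Set
\[
g_1=I\,(g_0-\E[g_0\mid r]),\qquad Q_\theta=Q^0+g_1P .
\]
Then $\E[g_1\mid r]=0$ and $\E[g_1rW]=\E[g_0J]=-\delta$. For small $c_0$ we have $|g_1|\le C\eta\le1/2$, and $g_1$ vanishes where $\ell(r)<1/2$. Hence $Q_\theta$ is nonnegative and admissible.

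Finally, $(\sqrt{x+y}-\sqrt x)^2\le y$ and $1+f_\theta\ge1/2$ give
\[
H^2(Q_\theta,\widetilde P_\theta)\le2\nu(\R^{p+1})+4\|\ell(r)+g_1-1-f_\theta\|_2^2\le C\eta^2,
\]
by \eqref{eq:tilt} and \eqref{eq:ell}.
\end{proof}

\paragraph{Reduction to standardized environments.}
Write $v=(v_X,v_Y)$ and put $\mathcal H=\{v\in\mathcal V:b^\top v_X+tv_Y=0\}$. Since $b^\top\gamma$ is undetermined, $\mathcal H$ has dimension $d$ and contains a vector with $v_Y=1$. The inner product $v^\top\Omega_ev'$ on $\mathcal H$ does not depend on $e$. Choose an orthonormal basis $v_1,\dots,v_d$ of $\mathcal H$. In environment $e$, complete it to an $\Omega_e$-orthonormal basis of $\R^{p+1}$ and use the coordinates $v_l^\top(W-m_e)$. The lemmas apply in these coordinates, and we attach a subscript $e$ to the resulting objects.

For $v=\sum_l\theta_lv_l$, we have $v_Y\ne0$ for almost every $\theta$, and then $\gamma=-v_X/v_Y$ satisfies $b^\top\gamma=t$. In the original coordinates, admissibility of $Q_e$ says that $Q_e\le3P_e+N(m_e,\Omega_e)$ and
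\begin{equation}\label{eq:exact}
v^\top W\sim N(v^\top m_1,1),\qquad \Cov_{Q_e}(W,v^\top W)=\Omega_ev=\Omega_1v .
\end{equation}
In the standardized coordinates, any law dominated by $3P+\Gamma$ satisfies the bounds in (i) and (ii) with larger constants, and has second moment matrix at most $4I_{p+1}$. A planar law with bounded density has covariance determinant bounded below. So the mean of such a law has norm at most $2$, and the eigenvalues of its covariance lie in $[c,4]$. Standardizing it again changes the constants by bounded factors. This proves the last assertion of the theorem and, with \eqref{eq:exact}, shows that admissible families belong to $\M_G(\gamma)$.

\paragraph{Averaging over directions.}
Write $a_e'=a_e(\theta')$. By \eqref{eq:tilt},
\[
|\E_{P_e}[f_{e,\theta}f_{e,\theta'}]|\le|a_e||a_e'|\,\kappa_e,\qquad
\kappa_e=\|B_e\|_F+C(|a_e|+|a_e'|).
\]
By \eqref{eq:tails} and H\"older's inequality, there is $c_2>0$ with $\Et e^{2c_2d\kappa_e}\le2$ for all $e$. Let
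\[
\mathcal S=\Bigl\{\theta:\ \sum_en_e|a_e|^2\le c_2d,\quad \eta_e\le c_0\text{ for all }e\Bigr\}.
\]
By Markov's inequality, \eqref{eq:tails}, \eqref{eq:eta} and $E\le N$, the complement of $\mathcal S$ has probability at most $CN/d^3\le1/2$.

Let $\mathbb P=\bigotimes_eP_e^{n_e}$ and $\widetilde{\mathbb P}_\theta=\bigotimes_e\widetilde P_{e,\theta}^{\,n_e}$, and let $\widetilde{\mathbb P}$ be the average of $\widetilde{\mathbb P}_\theta$ over $\mathcal S$. For $\theta,\theta'\in\mathcal S$, the weights $\omega_e=n_e|a_e||a_e'|/(c_2d)$ sum to at most one. Convexity gives
\[
\prod_e\bigl(1+\E_{P_e}[f_{e,\theta}f_{e,\theta'}]\bigr)^{n_e}-1
\le\exp\Bigl(\sum_e\omega_e\,c_2d\kappa_e\Bigr)-1
\le\sum_e\omega_ee^{c_2d\kappa_e}.
\]
The average of the left side over $\mathcal S\times\mathcal S$ is $\chi^2(\widetilde{\mathbb P}\,\|\,\mathbb P)$. By Cauchy--Schwarz and the independence of $\theta$ and $\theta'$,
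\begin{equation}\label{eq:chi}
\chi^2(\widetilde{\mathbb P}\,\|\,\mathbb P)
\le\frac4{c_2d}\sum_en_e\,\Et|a_e|^2\,\bigl(\Et e^{2c_2d\kappa_e}\bigr)^{1/2}\le\frac{CN}{d^3}.
\end{equation}

Let $\psi\in[0,1]$ be the test. For almost every $\theta\in\mathcal S$, it has level $\alpha$ at the family $(Q_{e,\theta})$ given by Lemma~\ref{lem:repair}. Total variation is bounded by $H$, and $H^2$ is subadditive over products. Hence
\[
\E_{\widetilde{\mathbb P}_\theta}\psi\le\alpha+C\Bigl(\sum_en_e\eta_e^2\Bigr)^{1/2}.
\]
Averaging over $\mathcal S$ and using \eqref{eq:eta} gives $\E_{\widetilde{\mathbb P}}\psi\le\alpha+C\sqrt{N/d^3}$. By \eqref{eq:chi}, the same bound holds under $\mathbb P$ with a larger $C$. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor:infinite}}

Put $\pi_0=1-\alpha-C\sqrt{N/d^3}$. Suppose that a jointly measurable random set $S\subset\R$ contains each fixed $t$ with probability at least $\pi_0$. Then $\E[\operatorname{Leb}(S\cap[-T,T])/(2T)]\ge\pi_0$ for all $T$. The ratio is at most one and tends to zero when $S$ has finite measure. So $\mathbb P(\operatorname{Leb}(S)=\infty)\ge\pi_0$.

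For (a), apply Theorem~\ref{thm:lower} to the test that rejects when $t$ is outside the confidence set.

For (b), let $P_0^t=N(m_1+(b,t),\Omega_1)$, whose covariate law is $N(\mu_1+b,\Sigma_1)$ for every $t$. This law satisfies \eqref{eq:exact} for the vectors $v\in\mathcal H$ used above. Adjoining it to an admissible family thus gives a member of $\M_G(\gamma)$. So $\psi=P_0^t(Y_0\notin\hat C(X_0))$, as a function of the training data, has level $\alpha$ at the admissible families. This is all that the proof of Theorem~\ref{thm:lower} uses. With $(X_0,Y_0)\sim P_0^0$, the set $\hat C(X_0)-Y_0$ therefore contains each $t$ with probability at least $\pi_0$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:upper}}

Under $\M_G(\gamma)$, the inequality $\mathbb P(\sup|F_n-F|>x)\le2e^{-2nx^2}$ \citep{massart} shows that (S1) fails with probability at most $\alpha/2$. Each ratio $(R_{e1}-R_{11})/(R_{12}-R_{13})$ is standard Cauchy, so (S2) fails with probability at most $\alpha/\pi$. This proves validity.

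\emph{The population gap.} Let $\xi=(\varepsilon,U)$, indexed from $0$ to $p$, with the shift removed in environments $e\ge3$. Define
\[
g(z)=e^{-z^2/2}\,\frac{\sinh(\sqrt3z)}{\sqrt3z}
=\prod_{j\ge1}\Bigl(1+\frac{3z^2}{\pi^2j^2}\Bigr)e^{-3z^2/(\pi^2j^2)} .
\]
For a unit vector $w$, in environment 2 we have $\E e^{zw^\top\xi}=e^{z^2/2}\prod_{l\ge1}g(w_lz)$. By \eqref{eq:factor} and the inequality $\log(1-x)+x\le-x^2/2$ on $[0,1)$,
\begin{equation}\label{eq:g}
|g(z)|\le e^{|z|^4/20}\quad(z\in\mathbb C),\qquad 0<g(it)\le e^{-t^4/20}\quad(-1\le t\le1).
\end{equation}
For $|t|\le1$, the mean of $\cos(tw^\top\xi)$ in environment 1 thus exceeds its mean in environment 2 by at least $ct^4\sum_{l\ge1}w_l^4$. Integrate against $(1-|t|)_+$. The resulting test function $2(1-\cos x)/x^2$ has an integrable derivative. Integration by parts shows that the Kolmogorov distance between the two laws of $w^\top\xi$ is at least
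\begin{equation}\label{eq:gap}
c\sum_{l\ge1}w_l^4 .
\end{equation}

\emph{Excluding distant slopes.} Let $u=\gamma_*-\gamma$ satisfy $|u|\ge\tau$. The residual is $(1+K^\top u)\varepsilon+u^\top U$. Let $w$ be the unit vector proportional to $(1+K^\top u,u)$. Since $|1+K^\top u|\le2|u|/\tau$, we have $\sum_{l\ge1}w_l^2\ge\tau^2/5$. Both checks are unchanged by rescaling the residuals.

Let $\bar\xi=\max(1,\max_{e,i}|\xi_{ei}|)$, and let $w'$ be $w$ with its last $E-2$ coordinates set to zero. If $\gamma$ passes (S2), then $\lambda|w_{d+l}|\le2\bar\xi(1+2E/\alpha)$ for $1\le l\le E-2$. Hence $|w-w'|$ and all $|(w-w')^\top\xi_{ei}|$ are at most
\[
\iota=2\sqrt{E-2}\ \bar\xi^{\,2}(1+2E/\alpha)/\lambda .
\]
For any fixed small $c'>0$, we have $\iota\le c'\tau^4/d$ with probability at least $1-\beta/2$ once $\lambda$ is large. On this event $|w'|\ge1/2$ and $\sum_{l=1}^dw_l^2\ge\tau^2/6$. By \eqref{eq:gap} and Cauchy--Schwarz, the two population laws of $w'^\top\xi$ are at Kolmogorov distance at least $c\tau^4/d$.

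Let $Z_e$ be the largest deviation between empirical and true probabilities of halfspaces for $(\xi_0,\dots,\xi_d)$ in environment $e\in\{1,2\}$. The Vapnik--Chervonenkis bound gives $\E Z_e\le C\sqrt{d/n}$ \citep[Section 8.3]{vershynin}. The density of $w'^\top\xi$ is at most $2$, since a log-concave density on $\R$ is bounded by the reciprocal of its standard deviation \citep{lv}. Therefore the statistic in (S1) is at least
\[
c\tau^4/d-Z_1-Z_2-4\iota,
\]
simultaneously for all such $\gamma$. Take $c'\le c/8$ and $n\ge C_{\alpha,\beta}d^3/\tau^8$. By Markov's inequality, this exceeds the threshold in (S1) with overall probability at least $1-\beta$. \hfill$\square$

For the scale mixture in the Remark, the mean of $\cos(tw^\top\xi)$ is $e^{-t^2/2}\cosh(t^2\sum_{l\ge1}w_l^2/4)$. The gap $c\tau^4/d$ becomes $c\tau^4$, and $\iota=0$. The same argument then needs only $n\ge C_{\alpha,\beta}\,p/\tau^8$.

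\subsection*{Proof of Corollary \ref{cor:rate}}

Theorem~\ref{thm:upper} with $\tau=1$ gives $N^\star\le E+C(p+2-E)^3$, which has the stated order. Conversely, $N\ge E$ always. If $E\le p$, then \eqref{eq:missing} shows that some coordinate of $\gamma$ is undetermined. Apply Corollary~\ref{cor:infinite}(a) to the projection of the confidence set on that coordinate. Boundedness with probability $1/2$ forces $0.95-C\sqrt{N/d^3}\le1/2$, so $N\ge c(p+1-E)^3$. The constant is universal because $\Lambda$ is universal for log-concave laws. \hfill$\square$

\section*{Supplement B: computational complements}

For $v=(v_X,v_Y)$, write $v^\top W=w^\top\xi$, where
\[
w=(w_0,u),\qquad u=v_X+v_Y\gamma_*,\qquad w_0=v_Y+K^\top u .
\]
The map $v\mapsto w$ is linear and invertible. Let $\mathcal L$ be the image of the hyperplane on which the first coordinate of $v$ vanishes. On $\mathcal L$ we have $u_1=v_Y\gamma_*^1$, so $|v_Y|\le|u|$ and
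\begin{equation}\label{eq:five}
|w|^2\le5|u|^2 .
\end{equation}

\subsection*{Proof of Theorem \ref{thm:comp}(a)}

Under the null hypothesis, evaluate \eqref{eq:sos} at $v=(-\gamma,1)$. The $\Delta_i(v)$ are independent, symmetric and almost surely nonzero. By Hoeffding's inequality, conditionally on their absolute values, the polynomial is nonnegative at this $v$ with probability at most $\alpha$. This proves the level.

For the power, write $F\preceq G$ if $G-F$ is a sum of squares of polynomials on $\mathcal L$. Sums and products of sums of squares are sums of squares. In particular, $0\preceq F\preceq G$ implies $F^2\preceq G^2$. Put $r=w^\top\xi$, and let $\E_e$ and $\hat\E_e$ be the population and empirical means in environment $e$. A nonnegative quadratic form is a sum of squares, so \eqref{eq:five} gives
\[
\E_1r^4-\E_2r^4=\frac65\sum_lu_l^4\succeq\frac6{5p}|u|^4\succeq\frac6{125p}|w|^4 .
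\]

Regard $\Phi=\xi\xi^\top-I_{p+1}$ as a vector. Since $r^4=\langle\Phi,ww^\top\rangle^2+2|w|^2r^2-|w|^4$,
\[
\pm(\hat\E_e-\E_e)r^4\preceq\zeta_e|w|^4,\qquad
\zeta_e=\|(\hat\E_e-\E_e)\Phi\Phi^\top\|_{\rm op}+2\|(\hat\E_e-\E_e)\xi\xi^\top\|_{\rm op}.
\]
We use the inequality of \citet{rudelson} in its standard form. For $n$ independent copies $x_i$ of a vector in $\R^k$ with second moment matrix $\Sigma$,
\[
\E\Bigl\|\frac1n\sum_ix_ix_i^\top-\Sigma\Bigr\|_{\rm op}\le C\bigl(\sqrt{\|\Sigma\|_{\rm op}\,s}+s\bigr),\qquad
s=\frac{\log(2k)}{n}\,\E\max_i|x_i|^2 .
\]
The coordinates of $\xi$ are independent and sub-Gaussian. So $\|\E_e\Phi\Phi^\top\|_{\rm op}\le C$, and $\bar\xi=\max(1,\max_{e,i}|\xi_{ei}|)$ satisfies $\E\bar\xi^{\,4}\le C(p+\log n)^2$. If $n\ge C_{\alpha,\beta}p^4\log(2p)$, Markov's inequality shows that, with probability at least $1-\beta$,
\[
\zeta_1,\zeta_2\le\frac1{100p},\qquad \bar\xi^{\,4}\le C_\beta(p+\log n)^2 .
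\]
On this event $\sum_i\Delta_i\succeq n|w|^4/(40p)$. Also $r_{ei}^2\preceq\bar\xi^{\,2}|w|^2$ and $\hat\E_er^4\preceq4|w|^4$. Consequently
\[
\Bigl(\sum_i\Delta_i\Bigr)^2\succeq\frac{n^2|w|^8}{1600p^2},\qquad
\sum_i\Delta_i^2\preceq\sum_{e,i}r_{ei}^8\preceq\bar\xi^{\,4}|w|^4\sum_{e,i}r_{ei}^4\preceq8n\,\bar\xi^{\,4}|w|^8 .
\]
Thus \eqref{eq:sos} holds once $n\ge C'_{\alpha,\beta}\,p^2(p+\log n)^2$. This follows from the assumed bound on $n$ when $C_{\alpha,\beta}$ is large. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:comp}(b)}

We use the hidden-direction construction of \citet{dks}. Draw $\theta$ uniformly from the unit sphere of the $p$-dimensional space $\mathcal L$, conditioned on $\sum_{l\ge1}\theta_l^4\le6/p$. Before conditioning this sum has mean at most $3/p$, so the event has probability at least $1/2$.

Let $q_\theta$ be the law of $\theta^\top\xi$ in environment 2. Leave that environment unchanged. In environment 1, give $\theta^\top\xi$ the law $q_\theta$, and keep the orthogonal component independent and standard Gaussian. Both laws of $\xi$ are log-concave and centered, with identity covariance, and they have the same projection on $\theta$. The vector $v$ corresponding to $\theta$ has $v_Y\neq0$ almost surely. So the pair belongs to $\M(\gamma)$ for $\gamma=-v_X/v_Y$, and $\gamma^1=0$.

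Let $a_k=\int h_k\,dq_\theta$. Then $a_0=1$ and $a_1=a_2=a_3=0$. By \eqref{eq:g},
\[
\Bigl|\sum_k\frac{a_kz^k}{\sqrt{k!}}\Bigr|=\prod_{l\ge1}|g(\theta_lz)|\le e^{|z|^4/p}.
\]
Cauchy's estimate on the circle $|z|^4=kp/4$ gives $a_k^2\le(4ek/p)^{k/2}$. Hence $\sum_{k=4}^Da_k^2\le C/p^2$ when $D\le p/(16e)$.

The second sample has the same law under $\mathbb P$ and $\mathbb Q$, and is independent of the first. Averaging $T$ over it preserves both means and increases neither the degree nor the variance. We may therefore assume that $T$ depends only on the first sample, which is standard Gaussian under $\mathbb P$ in the coordinates $\xi$. Expansion in Hermite polynomials gives $\E_{\mathbb Q}T-\E_{\mathbb P}T=\E_{\mathbb P}[TL_D]$, where
\[
L_D=\Et\sum_{0<k_1+\dots+k_n\le D}\ \prod_{i=1}^na_{k_i}(\theta)\,h_{k_i}(\theta^\top\xi_{1i}),
\]
and $\Et$ now refers to the conditioned prior. Since $L_D$ is centered, it suffices to bound $\E_{\mathbb P}L_D^2$.

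For Gaussian $\xi$ we have $\E[h_k(\theta^\top\xi)h_l(\theta'^\top\xi)]=1\{k=l\}(\theta^\top\theta')^k$. The moments of the uniform law on the sphere give $\Et(\theta^\top\theta')^{4j}\le4(4j/p)^{2j}$, where the factor $4$ accounts for the conditioning. Group the terms by the number $j$ of nonzero indices $k_i$. Only indices of at least four contribute, so
\[
\E_{\mathbb P}L_D^2\le\sum_{j=1}^D\binom nj\Bigl(\frac C{p^2}\Bigr)^j\,\Et(\theta^\top\theta')^{4j}
\le4\sum_{j=1}^D\Bigl(\frac{C'nj}{p^4}\Bigr)^j .
\]
If $C'nD/p^4\le1/2$, the right side is at most $4(C'n/p^4)\sum_jj\,2^{1-j}=16C'n/p^4$. The Cauchy--Schwarz inequality completes the proof. \hfill$\square$

\end{document}
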